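\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bbm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dft}{\mathfrak{F}}
\newcommand{\idft}{\mathfrak{F}^{-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\Proj}{\operatorname{Proj}}

\title{A Short Proof of the Error Bound for Image Reconstruction from
Quantized Noisy Samples of the Discrete Fourier Transform}
\author{Claude}
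\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the error bound of Goyal and Kumar for
recovering an $M\times M$ grayscale image from the signs of noisy samples of
its $N\times N$ discrete Fourier transform (DFT), where $N>2M$. The noise is
independent across samples. It has a known symmetric density, which is bounded
above and away from zero on an interval containing all DFT values that the
algorithm can produce. Under these conditions, the expected mean squared error
(MSE) of both the one-bit and the two-bit algorithm is $O(M^2/N^2)$, with a
constant no larger than the original one. The proof applies a single step of
the algorithm to the true signal. That step reads only $M^2$ linear functionals
of the noise, so it moves the signal very little, and a point that a contraction
moves very little is close to the fixed point. The constant is independent of
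$N$ and of the image, but it depends on $M$ through the noise density. We also
show that some dependence on $M$ is unavoidable.
\end{abstract}

\section{Introduction}
\label{sec:intro}
How much of a signal survives when only the signs of its Fourier transform are
kept is a classical question in signal processing. Curtis, Oppenheim, and Lim
showed that the sign of the real part of the transform determines most
two-dimensional signals up to scale~\cite{curtis}. If noise of known
distribution is added before the sign is taken, then the signs also carry
amplitude information. Masry used this effect to estimate signals from one-bit
samples in time~\cite{masry}.

The mean of a noisy sign is a monotone function of the signal value, so
reconstruction requires the inversion of a nonlinearity. Landau and Miranker
inverted such nonlinearities for bandlimited signals by a contraction
mapping~\cite{landau}. Kumar and Prabhakaran adapted that iteration to noisy
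one-bit samples of bounded bandlimited signals. They obtained a mean squared
error (MSE) of $O(1/K)$, where $K$ is the oversampling ratio~\cite{kumar}.

Goyal and Kumar brought this approach to the discrete Fourier transform (DFT) of
an image~\cite{goyal}. They gave one algorithm for one-bit recordings and another
for two-bit recordings. Their main result is that both have expected MSE
$O(M^2/N^2)$ for an $M\times M$ image and an $N\times N$
DFT~\cite[Theorems IV.1 and IV.2]{goyal}. Their proof follows a noisy and a
noiseless recursion and passes to the limit in the difference. It then computes
the mean and variance of the projected recordings, expanding the variance in the
entries of the DFT matrix. Each of these steps is carried out once for real and
once for complex arrays.

The shortest route to this rate that we know of in earlier work comes from
Juditsky and Nemirovski~\cite[Proposition 4.1]{juditsky}. They bound the error of
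an estimator that solves a strongly monotone variational inequality. To apply
their argument here, one identifies the constraint step of the algorithm with
the metric projection onto a convex set and rewrites the fixed-point equation as
a variational inequality. One then combines strong monotonicity with the
Cauchy--Schwarz inequality. A convergence proof for the iteration and a
second-moment bound for the noise are needed in addition.

In this work, we show that these last two ingredients suffice, and that the
triangle inequality joins them. The algorithm iterates a contraction $\cT$ with
constant $\alpha<1$, so its fixed point is within
$\|\cT(s)-s\|_F/(1-\alpha)$ of the true spectrum $s$. We therefore examine
\emph{one step, started at the truth}. In that step the nonlinearity only centers
the recordings, and the constraint operator reads only $M^2$ linear functionals
of the centered recordings. This gives the bound. There is no second recursion,
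no variational inequality or convexity argument, and no computation with the DFT
matrix. One proof serves both algorithms.

We assume independent noise with a known symmetric density that is bounded above
and away from zero on an interval $\bS$ depending only on $M$. Under this
assumption, Theorem~\ref{thm:main} recovers the explicit bounds
of~\cite[eqs.~(13) and (18)]{goyal}, with a constant that is no larger and does
not depend on $N$. A side remark in~\cite{goyal} asserts that the constant is
also independent of $M$. Proposition~\ref{prop:M} shows that this cannot hold for
any reconstruction rule.

The individual tools are standard. The contraction estimate is the one used
in~\cite{landau,kumar,goyal}. The bound on the distance to the fixed point is
classical, and is a case of the fundamental contraction inequality of
Palais~\cite{palais}. Error bounds of the form ``projected noise divided by one
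minus a contraction factor'' are familiar for projected gradient descent; see
Oymak and Soltanolkotabi~\cite{oymak} for Gaussian measurements. Our contribution
is the reduction of the theorem of~\cite{goyal} to this one-step calculation. The
only outside results used in its proof are Parseval's identity and Banach's
fixed point theorem.

\textbf{Paper outline:} Section~\ref{sec:model} fixes the model, and
Section~\ref{sec:algo} recalls the two algorithms. The error bound is proved in
Section~\ref{sec:error}, where its constant is also discussed.
Section~\ref{sec:conclusion} concludes. The Appendix proves
Proposition~\ref{prop:M} and is not needed for the error bound.

\textbf{Notation:} Arrays have size $N\times N$ and are indexed by pairs
$n=(n_1,n_2)$ or $k=(k_1,k_2)$ of integers modulo $N$. The 2D-DFT and its inverse
are
\begin{align*}
\dft(h)[k]&=\sum_n h[n]\,e^{-j2\pi k\cdot n/N},\\
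\idft(u)[n]&=\frac{1}{N^2}\sum_k u[k]\,e^{j2\pi k\cdot n/N}.
\end{align*}
With $\|\cdot\|_F$ the Frobenius norm, Parseval's identity reads
$\|\dft(h)\|_F=N\|h\|_F$. The \emph{coordinates} of a real array are its entries.
Those of a complex array are the real and imaginary parts of its entries. The
inner product $\langle u,v\rangle$ is the real dot product of the coordinates.
An array is \emph{even} if $h[-n]=h[n]$ for all $n$. A star denotes complex
conjugation, and $\mathbbm{1}(\cdot)$ is the indicator function.

\section{Signal and Sampling Model}
\label{sec:model}
Let $N>2M$ and $B=\{0,\dots,M-1\}^2$. The image $g$ has values in $[0,255]$ on
$B$ and is zero elsewhere. Write $\dft(g)=\tg=\tg_R+j\tg_I$. The recordings at
frequency $k$ are
\begin{align*}
\tX_R[k]&=\mathbbm{1}\big(\tg_R[k]+W_R[k]>0\big)-\tfrac12,\\
\tX_I[k]&=\mathbbm{1}\big(\tg_I[k]+W_I[k]>0\big)-\tfrac12,
\end{align*}
where $W_R$ and $W_I$ are the total noise, including any dither. The one-bit
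scheme keeps $\tX=\tX_R$, and the two-bit scheme keeps $\tX=\tX_R+j\tX_I$.

We allow both sampling conventions that appear in~\cite{goyal}. In \emph{full
sampling}, every frequency is recorded. In \emph{half sampling}, one frequency is
recorded from each set $\{k,-k\}$, and the other, if distinct, is filled in by
$\tX[-k]=\tX[k]^*$.

Put $\bS=[-R,R]$, where $R=510M^2$ in the one-bit scheme and $R=255M^2$ in the
two-bit scheme.

\begin{assumption}
\label{ass:noise}
The noise values entering the recorded bits are independent and have a common
known density $f$, symmetric about $0$. On $\bS$, this density satisfies
$0<f_{\min}\le f\le f_{\max}<\infty$.
\end{assumption}

The bounds on $f$ hold whenever Gaussian dither is added, since $f$ is then
continuous and positive. The proof in~\cite{goyal} uses the same bounds on the
larger interval $[-255N^2,255N^2]$.

Let $\cF$ be the cumulative distribution function of the noise, and put
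$\ell(x)=\cF(x)-\frac12$. By symmetry, $\ell$ is odd. We apply $\ell$ to an array
coordinate by coordinate.

\section{Signal Reconstruction Algorithm}
\label{sec:algo}
The two algorithms of~\cite{goyal} differ only in the space $\cH$ in which they
work, the spectrum $s\in\cH$ that they estimate, and the support region $\Omega$
that they impose.

\subsection{Using one-bit recordings}
For Algorithm 1, $\cH=\mathbb{R}^{N\times N}$ and $s=\tg_R$. Here
\begin{equation}
\idft(s)[n]=\tfrac12\big(g[n]+g[-n]\big) \label{eq:copies}
\end{equation}
consists of two copies of the image, so the support region is
$\Omega=B\cup(-B)$. Because $N>2M$, the copies meet only at the origin.

\subsection{Using two-bit recordings}
For Algorithm 2, $\cH=\mathbb{C}^{N\times N}$, $s=\tg$, and $\Omega=B$.

\subsection{The common iteration}
Let $\Proj$ set the pixels outside $\Omega$ to zero. Let $\Clip$ replace each
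pixel by the nearest point of $[0,255]$; for a complex pixel, this means clipping
its real part. For $u\in\cH$, define
\begin{align}
\cP(u)&=\dft\big(\Clip(\Proj(\idft(u)))\big), \nonumber\\
\cT(u)&=\cP\big(u+\gamma(\tX-\ell(u))\big), \label{eq:T}
\end{align}
where $0<\gamma<2/f_{\max}$. (In the two-bit case these maps are called
$\mathcal{Q}$ and $\mathcal{Z}$ in~\cite{goyal}.) Both algorithms compute
\[
\tG_0=0,\qquad \tG_{t+1}=\cT(\tG_t),
\]
and the estimate of $s$ is the limit of this sequence. The range of $\gamma$ and
Assumption~\ref{ass:noise} give
\[
\alpha:=\sup_{x\in\bS}|1-\gamma f(x)|<1.
\]

Let $\cK$ be the set of arrays in $\cH$ whose coordinates all lie in $\bS$. The
next lemma contains everything that we use about the DFT and the constraints.

\begin{lemma}
\label{lem:P}
The map $\cP$ sends $\cH$ into $\cK$, and $\cP(s)=s$. There is a non-random
orthogonal projection $\Pi$ on $\cH$, of real rank at most $M^2$, such that for
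all $u,v\in\cH$,
\begin{equation}
\|\cP(u)-\cP(v)\|_F\le\|\Pi(u-v)\|_F\le\|u-v\|_F. \label{eq:P}
\end{equation}
\end{lemma}
\begin{proof}
In the one-bit case $u$ is real, so $\re\idft(u)$ is even. It stays even under
$\Proj$ and $\Clip$, and hence $\cP(u)$ is real. In both cases the entries of
$\cP(u)$ have modulus at most $255|\Omega|\le R$, so $\cP(u)\in\cK$. The array
$\idft(s)$ is supported on $\Omega$ and has values in $[0,255]$, so $\cP(s)=s$.

The operations $\Proj$ and $\Clip$ act pixel by pixel and do not increase
distances. By Parseval's identity, neither does $\cP$. Moreover, $\cP(u)$ is
determined by the $M^2$ numbers $\re\idft(u)[n]$, $n\in B$; in the one-bit case,
evenness supplies the values on $-B$. Each of these numbers is the inner product
of $u$ with a fixed element of $\cH$. Let $\Pi$ be the orthogonal projection onto
the real span of these $M^2$ elements. Then $\cP(u)=\cP(\Pi u)$ for all $u$, which
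gives~\eqref{eq:P}.
\end{proof}

\section{Theoretical Result on the Error in Reconstruction}
\label{sec:error}

\subsection{Error bound for Algorithms 1 and 2}
Define the centered recordings $\xi:=\tX-\ell(s)\in\cH$.

\begin{lemma}
\label{lem:noise}
For every fixed unit vector $e\in\cH$, we have
$\E[\langle\xi,e\rangle^2]\le\frac12$.
\end{lemma}
\begin{proof}
By symmetry of the noise, $\Pr(x+W>0)=\cF(x)$. The recorded coordinates of $\xi$
are therefore independent centered Bernoulli variables, each of variance at most
$\frac14$. A filled-in entry satisfies $\xi[-k]=\xi[k]^*$, since
$s[-k]=s[k]^*$ and $\ell$ is odd. Thus each recorded variable enters
$\langle\xi,e\rangle$ with a coefficient $a$ or $a\pm b$, where $a,b$ are
coordinates of $e$ and no coordinate is used twice. As
$(a\pm b)^2\le2a^2+2b^2$, the squared coefficients sum to at most $2$.
\end{proof}

The following theorem contains Theorems IV.1 and IV.2 of~\cite{goyal}.

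\begin{theorem}
\label{thm:main}
Let $N>2M$, let Assumption~\ref{ass:noise} hold, and let $0<\gamma<2/f_{\max}$.
For every image $g$, for either algorithm, and for either sampling convention,
the iterates converge to the unique fixed point $\tG$ of $\cT$. The expected MSE
satisfies
\begin{equation}
\frac{1}{N^2}\,\E\big[\|\tG-s\|_F^2\big]
\le\frac{\gamma^2}{2(1-\alpha)^2}\,\frac{M^2}{N^2}. \label{eq:main}
\end{equation}
The factor multiplying $M^2/N^2$ depends only on $\gamma$ and on the restriction
of $f$ to $\bS$, and not on $N$ or $g$.
\end{theorem}
\begin{proof}
The function $x\mapsto x-\gamma\ell(x)$ is an integral of $1-\gamma f$, so it is
$\alpha$-Lipschitz on $\bS$. By~\eqref{eq:T} and~\eqref{eq:P}, for $u,v\in\cK$,
\begin{align*}
\|\cT(u)-\cT(v)\|_F&\le\|(u-\gamma\ell(u))-(v-\gamma\ell(v))\|_F\\
&\le\alpha\|u-v\|_F.
\end{align*}
The closed set $\cK$ contains $0$ and every value of $\cT$. Banach's theorem says
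that a contraction of a nonempty complete metric space has exactly one fixed
point, to which all orbits converge. This gives $\tG$. For any $u\in\cK$, the
triangle inequality yields
$\|u-\tG\|_F\le\|u-\cT(u)\|_F+\alpha\|u-\tG\|_F$, that is,
\begin{equation}
(1-\alpha)\|u-\tG\|_F\le\|\cT(u)-u\|_F. \label{eq:step}
\end{equation}

Now take $u=s$. Since $\cT(s)=\cP(s+\gamma\xi)$ and $s=\cP(s)\in\cK$,
inequalities~\eqref{eq:step} and~\eqref{eq:P} give
\[
(1-\alpha)\|\tG-s\|_F\le\|\cP(s+\gamma\xi)-\cP(s)\|_F\le\gamma\|\Pi\xi\|_F.
\]
Summing Lemma~\ref{lem:noise} over an orthonormal basis of the range of $\Pi$
gives $\E[\|\Pi\xi\|_F^2]\le M^2/2$, and~\eqref{eq:main} follows.
\end{proof}

\emph{Stopping rule.} In practice the algorithms stop at the first $t$ with
$\|\tG_t-\tG_{t-1}\|_F\le\varepsilon$. Then
$\|\cT(\tG_t)-\tG_t\|_F\le\alpha\varepsilon$, so~\eqref{eq:step} places $\tG_t$
within $\alpha\varepsilon/(1-\alpha)$ of $\tG$. By Minkowski's inequality, the
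expected MSE of the stopped iterate is at most
\[
\frac{(\gamma M/\sqrt2+\alpha\varepsilon)^2}{(1-\alpha)^2N^2}.
\]
This is again $O(M^2/N^2)$ for any fixed tolerance $\varepsilon>0$.

\emph{Spatial domain.} Let $h=\idft(\tG)$. In the two-bit case the reconstructed
image is $G=h$. In the one-bit case we add the two copies in~\eqref{eq:copies}:
put $G[0]=h[0]$, $G[n]=h[n]+h[-n]$ for the other $n\in B$, and $G=0$ outside $B$.
In both cases Parseval's identity gives
$\|G-g\|_F^2\le 2N^{-2}\|\tG-s\|_F^2$. The expected squared error, summed over
all pixels, is thus at most twice the bound in~\eqref{eq:main}.

\emph{Clipping.} The proof in~\cite{goyal} distributes $\cP$ over sums (see
eq.~(11) there), although $\cP$ is not linear. Its Lemma 1 also uses that
clipping leaves the inverse DFT of the recordings unchanged on $\Omega$. This can
fail: the constant array $-\frac12$ has inverse DFT $-\frac12$ at the origin. The
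proof above needs neither step, because it applies~\eqref{eq:P} before taking any
expectation.

\subsection{The use of dither and the size of the constant}
In~\cite{goyal}, the quantity $|1-\gamma f|$ must be controlled on
$[-255N^2,255N^2]$, an interval that grows with $N$. Our interval $\bS$ is
contained in it and does not grow. So our $\alpha$ is no larger,
and~\eqref{eq:main} decays as $N^{-2}$ for a fixed image size and noise
distribution.

The step size can also be removed from the bound. An array $u$ in the range of
$\cP$ is a fixed point exactly when
\[
\Clip\big(h[n]+\gamma r[n]\big)=h[n]\quad\text{for all } n\in\Omega,
\]
where $h=\idft(u)$ and $r=\re\idft(\tX-\ell(u))$. Since $h[n]\in[0,255]$, this
condition involves $\gamma r[n]$ only through its sign. Hence $\tG$ is the same
for all admissible $\gamma$. For $\gamma=1/f_{\max}$ we have
$1-\alpha\ge f_{\min}/f_{\max}$, so for every admissible $\gamma$,
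\[
\frac{1}{N^2}\,\E\big[\|\tG-s\|_F^2\big]\le\frac{M^2}{2f_{\min}^2N^2}.
\]
The role of dither is thus to raise $f_{\min}$. If the total noise is Gaussian
with variance $\sigma^2$, the right side equals
$\pi\sigma^2e^{R^2/\sigma^2}M^2/N^2$, which is smallest at $\sigma=R$.

The constant depends on $M$ through $\bS$. The next proposition shows that no
proof, and no other algorithm, can give a constant free of $M$.

\begin{proposition}
\label{prop:M}
Let $N>2M$ and $K=N^2/M^2$. For any deterministic rule that maps one-bit or
two-bit recordings to an estimate $\hat G$ of $s$, there is an image $g$ such that
\[
N^{-2}\|\hat G-s\|_F^2>16^{-K}M^2
\]
for every possible value of the recordings.
\end{proposition}

For fixed $K$, this lower bound tends to infinity with $M$, while $M^2/N^2$ stays
fixed. The rate $O(M^2/N^2)$ must therefore be read with a constant that may
depend on $M$. This agrees with the experiments in~\cite{goyal}, where $M$ is
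fixed and $N$ grows.

\section{Conclusions}
\label{sec:conclusion}
We have given one short proof of the $O(M^2/N^2)$ error bound for the one-bit and
two-bit algorithms of Goyal and Kumar, under the noise condition of
Assumption~\ref{ass:noise}. The contraction that makes the algorithms converge
also reduces their error to the displacement of the true spectrum in a single
step. That displacement is controlled by the noise in at most $M^2$ directions.
The constant is independent of $N$ but cannot be independent of $M$. We have not
determined its best possible growth with $M$.

\appendix[Proof of Proposition~\ref{prop:M}]
We use the standard volume argument for coverings. Put $d=M^2$ and
$\delta=4^{-K}$. Identify the images with the points of $[0,255]^d$, and write
$s(g)$ for the spectrum to be estimated. Parseval's identity, together
with~\eqref{eq:copies} in the one-bit case, gives
\[
\|s(g)-s(g')\|_F\ge \frac{N}{\sqrt2}\,\|g-g'\|_F .
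\]
Fix one value of $\hat G$. Any two images with
$\|\hat G-s(g)\|_F\le\delta MN$ are then within $2\sqrt2\,\delta M$ of each
other, so all such images lie in one ball of radius $3\delta\sqrt d$. The unit
ball of $\mathbb{R}^d$ has volume
$\pi^{d/2}/\Gamma(d/2+1)\le(2\pi e/d)^{d/2}$. Our ball therefore has volume at
most $(3\delta\sqrt{2\pi e})^d\le(13\delta)^d$.

The recordings consist of at most $2N^2$ bits, so $\hat G$ takes at most
$4^{N^2}=\delta^{-d}$ values. The corresponding balls have total volume at most
$13^d<255^d$. Some image lies outside all of them, and for this image
$\|\hat G-s(g)\|_F>\delta MN$ for every value of $\hat G$.\hfill$\square$

\end{document}
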